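\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{define}{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Polynomial-Time Gossip Localization of Randomly Placed Bounded-Degree Bearing Networks with One Spare Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the time that randomized gossip needs to localize a sparse network from bearings. The known estimates of this time involve an eigenvalue of a matrix weighted Laplacian, of which generic rigidity guarantees only that it is positive. Let $d\ge3$, and fix a graph of bounded degree that is generically bearing rigid in $\R^{d-1}$, such as a bounded-degree Laman graph. Draw the positions of its $n$ nodes independently from densities bounded by $\Lambda\ge2$ on the unit cube of $\R^d$. We prove that, with high probability, gossip with uniform neighbor selection and a fixed step size in $(0,1)$ reaches accuracy $\epsilon$ in $n^{O(\log\Lambda)}\log(1/\epsilon)$ time slots. The time is thus polynomial for uniformly random positions, and for arbitrary positions perturbed at random by a fixed fraction of the deployment region. The order $\log\Lambda$ of the exponent is optimal. Moreover, on some bounded-degree graphs that are generically bearing rigid in $\R^d$ but have no spare dimension, the time is exponential even for constant $\Lambda$.
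\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{M}{atrix} weighted consensus describes networks in which neighbors compare only some components of their state vectors \cite{THM2018}. One of its main applications is bearing-based localization \cite{zhao2016aut}. There, each link measures the direction between two sensors, and its weight is the projection orthogonal to that direction.

Le-Phan, Trinh and Nguyen \cite{LTN,LTNconf} carried the randomized gossip protocol of \cite{boyd2006} over to this setting and bounded its $\epsilon$-convergence time in terms of an eigenvalue. With unit scalar weights, such a bound implies polynomial time on every connected graph. With bearing weights, the eigenvalue depends on the geometry and can be exponentially small. Their bound therefore leaves open on which networks the protocol finishes in polynomial time.

Rigidity theory tells us when the eigenvalue is positive. Generically bearing rigid graphs have a combinatorial description \cite{whiteley}, and Laman graphs, which have only $2n-3$ edges, are generically bearing rigid in every dimension \cite{laman}. The quantitative results known to us answer different questions. For distance rigidity, the $d$-dimensional algebraic connectivity \cite{JT,LNPR} is a stiffness eigenvalue at the \emph{best} positions. Recovery of random positions from directions is analyzed in \cite{shapefit} for random graphs of large degree. Smallest singular value estimates such as \cite{SST,cook} concern matrices with independent entries. In a sparse bearing network, by contrast, all weights at a node depend on the same position, and errors can be amplified at every scale of the graph.

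This paper makes two contributions. First, we prove a polynomial bound on the convergence time for independent positions with bounded densities in the unit cube of $\R^d$, on every bounded-degree graph that is generically bearing rigid in $\R^{d-1}$. No expansion or local geometric structure is assumed. In three dimensions this covers all bounded-degree Laman graphs. Second, we show that the exponent has the right order in the density bound, and that generic rigidity in $\R^d$ alone does not suffice. In the language of smoothed analysis \cite{ST}, the worst-case time over our class of graphs, under perturbations of small relative size $\sigma$, is $n^{\Theta(\log(1/\sigma))}$ for each fixed degree bound of at least six.

The proof weakens the constraints in the spare coordinate by random factors. These factors reveal where the network is soft while disclosing little about any single position. Several ideas are borrowed. Rescaling the rows of a linear system goes back to Forster \cite{forster} and is used for leverage scores in \cite{cohen}. Our factors follow a version of the exponential mechanism \cite{MT}, used to control selection bias as in adaptive data analysis \cite{dwork}. Small fractional moments are used as in \cite{AM}. The lower bounds exploit lever amplification, which is familiar from isostatic mechanical networks \cite{moukarzel}.

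Section~\ref{sec:prel} formulates the problem and collects auxiliary results. The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs of the technical lemmas.

\section{Preliminaries and problem formulation}
\label{sec:prel}
\subsection{Bearing networks}
Let $\mathcal G=(V,E)$ be a simple undirected graph with $n\ge3$ nodes at distinct positions $p_i\in\R^d$. The edge $\{i,j\}$ has the bearing $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$ and the weight $\mathbf A_{ij}=\mathbf I_d-g_{ij}g_{ij}^\top$. The matrix weighted Laplacian $\mathbf L$ is given by
\[
x^\top\mathbf Lx=\sum_{\{i,j\}\in E}\|\mathbf A_{ij}(x_i-x_j)\|^2,\qquad x\in\R^{dn}.
\]
Its null space contains the \emph{trivial motions} $x_i=t+sp_i$, where $t\in\R^d$ and $s\in\R$.

\begin{define}
\cite{laman} A graph is \emph{generically bearing rigid in $\R^k$} if, for some configuration in $\R^k$, the null space of $\mathbf L$ consists of the trivial motions. The same then holds for almost every configuration.
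\end{define}

\subsection{Randomized localization protocol}
We use the protocol of \cite{LTN}. Node $i$ holds an estimate $\hat x_i$ of $p_i$, and a \emph{beacon} holds $p_i$ itself. In each time slot a uniformly chosen node $i$ contacts a neighbor $j$ with probability $\Prob_{ij}$. Unless it is a beacon, node $i$ performs the update
\begin{equation}\label{protocol}
\hat x_i(k+1)=\hat x_i(k)-\alpha\mathbf A_{ij}\big(\hat x_i(k)-\hat x_j(k)\big).
\end{equation}
Node $j$ acts symmetrically. We take $0<\alpha<1$ and suppose that $\mu=\min_{\{i,j\}\in E}(\Prob_{ij}+\Prob_{ji})$ is positive. Uniform neighbor selection gives $\mu\ge1/n$.

Two cases are treated together. With at least two beacons, the target is $x^*=p$, and $\mathcal X$ denotes the space of vectors vanishing at the beacons. In the leaderless case, $x^*$ is the orthogonal projection of $\hat x(0)$ onto the trivial motions, and $\mathcal X$ is their orthogonal complement. In both cases $\hat x(k)-x^*\in\mathcal X$. Put
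\[
\lambda=\min\{x^\top\mathbf Lx:\ x\in\mathcal X,\ \|x\|=1\}.
\]

\begin{define}
For fixed positions and $0<\epsilon<1$, the \emph{$\epsilon$-convergence time} is
\[
T(\epsilon)=\sup_{\hat x(0)\ne x^*}\inf\Big\{k:\ \Prob\big(\|\hat x(k)-x^*\|\ge\epsilon\|\hat x(0)-x^*\|\big)\le\epsilon\Big\}.
\]
\end{define}

The upper bound in the next lemma is the second moment argument of \cite{boyd2006,LTN}.

\begin{lemma}\label{time}
If $\lambda>0$, then
\[
T(\epsilon)\le\Big\lceil\frac{3n\log(1/\epsilon)}{2\alpha(1-\alpha)\mu\lambda}\Big\rceil,\qquad T(1/2)\ge(8\lambda)^{-1/2}.
\]
The lower bound holds for every rule that selects the edges and step sizes in $[0,1]$.
\end{lemma}
\begin{IEEEproof}
An update on $e=\{i,j\}$ multiplies the error by $W=\mathbf I-\alpha\mathbf L_e$, where $\mathbf L_e$ is the symmetric operator on $\mathcal X$ with quadratic form $\|\mathbf A_{ij}(x_i-x_j)\|^2$. Since $0\le\mathbf L_e\le2\mathbf I$, we have $W^2\le\mathbf I-2\alpha(1-\alpha)\mathbf L_e$. Each slot therefore multiplies the mean square error by at most $1-2\alpha(1-\alpha)\mu\lambda/n$, and Markov's inequality gives the upper bound.

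If the unit vector $v$ attains $\lambda$, then $\|Wv-v\|\le\sqrt{2\lambda}$ for every $W$. Since $\|W\|\le1$, an error started at $v$ is within $k\sqrt{2\lambda}$ of $v$ after $k$ slots.
\end{IEEEproof}

\subsection{Problem formulation}
\begin{assume}\label{graph}
The dimension is $d\ge3$, and $\mathcal G$ has a spanning subgraph of maximum degree at most $\Delta$ that is generically bearing rigid in $\R^{d-1}$.
\end{assume}
\begin{assume}\label{positions}
The graph and the beacon set are fixed first. The positions are then drawn independently, each from a density on $[0,1]^d$ bounded by $\Lambda$, where $\Lambda\ge2$.
\end{assume}

Uniform positions satisfy Assumption~\ref{positions} with $\Lambda=2$. Arbitrary nominal positions in $[\sigma,1-\sigma]^d$, perturbed uniformly by at most $\sigma\le1/4$ in each coordinate, satisfy it with $\Lambda=(2\sigma)^{-d}$.

\textbf{Problem 1.} \emph{Under Assumptions~\ref{graph} and~\ref{positions}, determine how $T(\epsilon)$ can grow with $n$ and $\Lambda$.}

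\subsection{Two auxiliary lemmas}
Consider a connected graph with a root. A \emph{field} $h$ assigns a vector $h_e\in\R^b$ to each vertex $e$ and vanishes at the root. A \emph{row} is a functional $y(h)=u^\top(h_e-h_f)$ with $\|u\|\le\sqrt2$.

A positive definite quadratic form $H$ on fields defines a centered Gaussian field with covariance $H^{-1}$. We write $\Var_H$ for its variances and $\rho(e,f)^2$ for the mean of $\|h_e-h_f\|^2$. Then $\rho$ is a metric, and $H\ge wy^2$ implies $\Var_H\,y\le1/w$.

Fix a spanning tree $\mathcal T$. For a set $J$ of its edges, the components of $\mathcal T\setminus J$ are called \emph{cells}. The \emph{center} of a cell is its vertex nearest to the root in $\mathcal T$. We call $J$ \emph{fine} if every vertex is within $\rho$-distance $1$ of the center of its cell. Write $\log^+x=\max(0,\log x)$.

\begin{lemma}\label{cells}
The following statements hold.
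\begin{enumerate}
\item There is a random fine set $J$ that contains each edge $\{e,f\}$ of $\mathcal T$ with probability $\min(1,\rho(e,f))$.
\item Let $J$ be fine. Let $\mathcal R$ be a family of $b|J|$ rows, and let $\mathbf R$ be their square matrix on the fields that are constant on cells, with the values at the non-root centers as coordinates. If $\det\mathbf R\neq0$, then for every finite family $\mathcal S$ of rows,
\[
\log\frac{\det(H+\sum_{y\in\mathcal S}y^2)}{\det H}\le 6(|\mathcal R|+|\mathcal S|)+\sum_{y\in\mathcal R}\log^+\Var_H\,y-2\log|\det\mathbf R|.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{poly}
Let $F$ be a nonzero real polynomial on $[0,1]^k$ of degree at most $r\geq1$ in each variable. Then
\[
\int_{[0,1]^k}\big(\max|F|/|F|\big)^{1/(2r)}\le4^k.
\]
If $F$ has integer coefficients, then $\max|F|\ge r^{-rk}$.
\end{lemma}
\emph{Proof of Lemmas~\ref{cells} and~\ref{poly}:} See Appendix~\ref{app:aux}.

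\section{Convergence time with one spare dimension}
\label{sec:upper}
\begin{theorem}\label{main}
Let Assumptions~\ref{graph} and~\ref{positions} hold, with either no beacor at least two beacons. There is a constant $C=C(d,\Delta)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the positions,
\[
\lambda\ge(\delta/n)^{C\log\Lambda}
\quad\text{and}\quad
T(\epsilon)\le\Big\lceil\frac{(n/\delta)^{C\log\Lambda}}{\alpha(1-\alpha)\mu}\log\frac1\epsilon\Big\rceil\quad\text{for all }\epsilon\in(0,1).
\]
\end{theorem}

Deleting edges cannot increase $\lambda$. In bounding $\lambda$, we may therefore replace $\mathcal G$ by the subgraph of Assumption~\ref{graph}. Throughout the proof, $C$ and $c$ denote positive constants that depend only on $d$ and $\Delta$ and may change between occurrences. We put $r=\Delta^2$ and $\beta=1/(4r)$.

The plan is to divide the network, at each scale, into cells that move almost rigidly. A determinant estimate then shows that the system of cells has few soft motions. The difficulty is that the cells depend on the positions. A union bound over all choices could cost $\log n$ per cell, which is too much for a polynomial bound. The auxiliary weights constructed below reduce this cost to $O(\log\Lambda)$. They are used only in the analysis.

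\subsection{A consensus problem on the edges}
A \emph{link} is a pair $\ell=\{e,f\}$ of edges with a common endpoint. Let $\mathcal L_i$ be the set of links at node $i$ and $\mathcal L$ the set of all links, so that $|\mathcal L_i|\le r/2$. The line graph $(E,\mathcal L)$ is connected, and we fix a root in it. A field on it assigns to each edge a dilation and a translation, $h_e=(s_e,t_e)\in\R\times\R^d$. For $\ell=\{e,f\}\in\mathcal L_i$ define the rows
\[
y_\ell^a(h)=t_e^a-t_f^a+p_i^a(s_e-s_f),\qquad a=1,\dots,d,
\]
where superscripts denote coordinates. They measure how much $e$ and $f$ disagree about the motion of $i$.

For a number $\theta>1$ and \emph{levels} $\tau\in\mathbb Z_{\ge0}^{\mathcal L}$, put
\begin{equation}\label{Htau}
H_\tau=\sum_{\ell\in\mathcal L}\sum_{a<d}(y_\ell^a)^2+\sum_{\ell\in\mathcal L}\theta^{-\tau_\ell}(y_\ell^d)^2.
\end{equation}
The rows with $a<d$ are the \emph{base rows}. Their sum of squares $B$ is a form in the variables $(s,t^1,\dots,t^{d-1})$, and it does not involve the last coordinates of the positions. Note that $H_\tau\le H_0$.

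\begin{lemma}\label{edges}
The following statements hold.
\begin{enumerate}
\item Partition $E$ into $N$ classes, of which $N_i$ contain an edge at node $i$. Then
\begin{equation}\label{count}
N-1\le\frac{d-1}{d}\sum_{i\in V}(N_i-1).
\end{equation}
Some $d(N-1)$ base rows, restricted to the variables $(s,t^1,\dots,t^{d-1})$ of fields constant on the classes, have as determinant a nonzero integer polynomial in $p$. It involves at most $d(N-1)$ nodes and has degree at most $r$ in each variable. In particular, $B>0$ almost surely.
\item Let $\chi$ be the distance between two fixed beacons, or $\chi=1$ if there are none. Then $\lambda\ge c\,n^{-1}\chi^2\min(1,\lambda_{\min}(H_0))$.
\end{enumerate}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:edges}.

\subsection{A reference law for the levels}
Regard the line graph as an electrical network in which $\ell$ has resistance $\theta^{\tau_\ell}$. The \emph{bypass} of $\ell\in\mathcal L_i$ is the effective resistance between its ends after all links of $\mathcal L_i$ are deleted. For integers $z\ge0$ define
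\[
m_z=\sum_{\ell\in\mathcal L}\min\big(1,\theta^{(\tau_\ell-z)/2}\big),\qquad \Phi_z=\sum_{z'\ge z}m_{z'}.
\]
Write $\tau\wedge z$ for the vector with entries $\min(\tau_\ell,z)$, and $\mathbf 1_\ell$ for the indicator vector of $\ell$.

\begin{lemma}\label{prior}
There are $\kappa>1$ and $q\in(0,1)$, depending only on $d$ and $\Delta$, with the following property. For every $\theta\ge\max(64,\Delta)$ there is a probability law $\nu$ on $\mathbb Z_{\ge0}^{\mathcal L}$, not depending on $p$, such that:
\begin{enumerate}
\item almost surely, every link $\ell$ has bypass at most $\kappa\theta^{\tau_\ell}$;
\item $\E_\nu\phi(\tau+\mathbf 1_\ell)\le q^{-1}\E_\nu\phi(\tau)$ for every link $\ell$ and every coordinatewise nondecreasing function $\phi\ge0$;
\item $\E_\nu[e^{\Phi_z}\mid\tau\wedge z]\le e^{2m_z}$ for every $z\ge0$.
\end{enumerate}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:prior}.

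From now on fix $\theta=\max(64,\Delta,q^{-2r/\beta})$.

\subsection{Adapting the levels to the positions}
Let $K_\tau$ be the grounded Laplacian of the electrical network. It is the block of $H_\tau$ that belongs to the variables $t^d$. Hence
\[
D_\tau=\det H_\tau/\det K_\tau
\]
is the determinant of the form obtained by minimizing $H_\tau$ over $t^d$. It follows that $D_\tau$ is nonincreasing in $\tau$ and that $\det B\le D_\tau\le D_0$. By the Cauchy--Binet formula, $D_\tau$ and $\det B$ are polynomials of degree at most $r$ in each coordinate of $p$.

Given $p$, we draw $\tau$ from the law
\begin{equation}\label{tilt}
\Prob(\tau\mid p)=\frac{D_\tau(p)^{-\beta}\nu(\tau)}{Z(p)},\qquad Z(p)=\E_\nu D_\tau(p)^{-\beta}.
\end{equation}
Unmarked expectations refer to the resulting joint law, under which $p$ keeps its original distribution. The first of the next two lemmas says that the levels disclose little about the positions.

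\begin{lemma}\label{private}
For every fixed $S\subseteq V$, the conditional law of $(p_i)_{i\in S}$, given $\tau$ and the other positions, has a density on $[0,1]^{d|S|}$ with $L^2$ norm at most $\Lambda^{C|S|}$.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:private}.

The second says that the levels nevertheless control the softness of the links. Let $\rho_\ell$ be the distance between the ends of $\ell$ in the Gaussian metric of $H_\tau$, and put
\[
X_\ell=\max\big(1,\theta^{-\tau_\ell}\rho_\ell^2\big).
\]

\begin{lemma}\label{length}
There is $c_1=c_1(d,\Delta)>0$ such that, for $0<\gamma\le c_1/\log\Lambda$ and every link $\ell$,
\[
\E\big[\theta^{\gamma\tau_\ell}X_\ell^{4\gamma}\big]\le2\,\E\,\theta^{\gamma\tau_\ell}<\infty.
\]
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:length}.

\subsection{Proof of Theorem~\ref{main}}
Put $\gamma=c_2/\log\Lambda$. The constant $c_2\le c_1$ will be chosen small; in particular, we require $\gamma\le1/8$ and $\gamma\log\theta\le1$. Fix $z\ge0$ and define
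\[
\Psi_z=\log\big(D_{\tau\wedge z}/D_\tau\big)\ge0.
\]

\emph{1) Lower bound on $\Psi_z$.} Both $m_z$ and $D_{\tau\wedge z}$ depend on $\tau$ only through $\tau\wedge z$. By \eqref{tilt}, Lemma~\ref{prior}(3) and the monotonicity of $D_\tau$,
\[
\E\big[e^{\Phi_z-2m_z-\beta\Psi_z}\mid p\big]=\frac{\E_\nu[D_{\tau\wedge z}^{-\beta}\,e^{\Phi_z-2m_z}]}{Z(p)}\le\frac{\E_\nu D_{\tau\wedge z}^{-\beta}}{Z(p)}\le1.
\]
Jensen's inequality gives
\begin{equation}\label{lowerPsi}
\E\Phi_z\le2\,\E m_z+\beta\,\E\Psi_z.
\end{equation}

\emph{2) Upper bound on $\Psi_z$.} Fix a spanning tree $\mathcal T$ of the line graph. For each $J\subseteq\mathcal T$, fix the base rows that Lemma~\ref{edges}(1) provides for the partition into cells, and call their determinant $F_J$. Given $(p,\tau)$, apply Lemma~\ref{cells}(1) to the form $\theta^zH_\tau$. This gives a fine set $J$ with
\begin{equation}\label{cut}
\Prob(\ell\in J\mid p,\tau)=\min\big(1,\theta^{-z/2}\rho_\ell\big),\qquad \ell\in\mathcal T.
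\end{equation}

Let $w$ be the minimum weight of a spanning tree of the line graph for the weights $\max(\tau_\ell-z,0)$. A minimizing tree contains $|J|$ links that form a spanning tree on the cells. Let $\mathcal R$ consist of the rows $y_\ell^d$ of these links and the $d|J|$ chosen base rows. The matrix $\mathbf R$ is block triangular, and its $t^d$ block is the reduced incidence matrix of a tree. Hence $|\det\mathbf R|=|F_J|$. Under $\theta^zH_\tau$, a base row has variance at most $1$, and $y_\ell^d$ has variance at most $\theta^{\tau_\ell-z}$.

Take $\mathcal S=\{y_\ell^d:\tau_\ell>z\}$. Then $|\mathcal S|\le m_z$ and $\theta^zH_{\tau\wedge z}\le\theta^zH_\tau+\sum_{y\in\mathcal S}y^2$. Lemma~\ref{cells}(2) yields
\[
\log\frac{\det H_{\tau\wedge z}}{\det H_\tau}\le C(|J|+m_z)+w\log\theta-2\log|F_J|.
\]
Passing from $\tau$ to $\tau\wedge z$ multiplies the product of the conductances on any spanning tree by at least $\theta^w$. By the matrix-tree theorem, $\det K_{\tau\wedge z}\ge\theta^w\det K_\tau$. The terms in $w$ cancel, and
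\begin{equation}\label{upperPsi}
\Psi_z\le C(|J|+m_z)-2\log|F_J|.
\end{equation}

\emph{3) The cost of selecting the cells.} For a deterministic $J'\subseteq\mathcal T$, Lemmas~\ref{poly} and~\ref{private} and the Cauchy--Schwarz inequality give
\[
\E\big[|F_{J'}|^{-\beta}\mid\tau\big]\le\Lambda^{C_1|J'|}
\]
for some $C_1=C_1(d,\Delta)$. Put $\pi_\ell=\min(1,\theta^{2\gamma(\tau_\ell-z)})$, which is a function of $\tau$, and
\[
Y_{J'}=\Lambda^{-C_1|J'|}\,|F_{J'}|^{-\beta}\,e^{-\sum_{\ell\in\mathcal L}\pi_\ell}\prod_{\ell\in J'}\pi_\ell.
\]
Since $\sum_{J'}\prod_{\ell\in J'}\pi_\ell\le e^{\sum_\ell\pi_\ell}$, we have $\E Y_J\le\E\sum_{J'}Y_{J'}\le1$. Thus $\E\log Y_J\le0$, that is,
\begin{equation}\label{select}
-\beta\,\E\log|F_J|\le\E\Big[C_1|J|\log\Lambda+\sum_{\ell\in J}\log\frac1{\pi_\ell}+\sum_{\ell\in\mathcal L}\pi_\ell\Big].
\end{equation}
The probability \eqref{cut} is at most $\min(1,X_\ell\theta^{\tau_\ell-z})^{4\gamma}\le X_\ell^{4\gamma}\pi_\ell^2$. Moreover, $\pi_\ell^2(1+\log(1/\pi_\ell))\le\pi_\ell$ and $m_z\le\sum_\ell\pi_\ell$. Combining \eqref{lowerPsi}, \eqref{upperPsi} and \eqref{select}, we obtain
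\begin{equation}\label{scale}
\E\Phi_z\le C\log\Lambda\sum_{\ell\in\mathcal L}\E\Big[X_\ell^{4\gamma}\min\big(1,\theta^{2\gamma(\tau_\ell-z)}\big)\Big].
\end{equation}
The constant here does not depend on $c_2$.

\emph{4) Summation over the scales.} Put $\zeta=\gamma\log\theta\le1$ and $\mathcal M=\sum_\ell\E e^{\zeta\tau_\ell}$, which is finite by Lemma~\ref{length}. We have $\Phi_z\ge\sum_\ell\max(\tau_\ell-z+1,0)$. For each integer $j\ge0$,
\begin{gather*}
\sum_{z=0}^j(j-z+1)e^{\zeta z}\ge\int_0^j(j-x)e^{\zeta x}\,dx\ge\frac{e^{\zeta j}/2-1}{\zeta^2},\\
\sum_{z\ge0}e^{\zeta z}\min\big(1,e^{2\zeta(j-z)}\big)\le\frac{3e^{\zeta j}}{\zeta}.
\end{gather*}
Multiply \eqref{scale} by $e^{\zeta z}$, sum over $z\ge0$, and apply Lemma~\ref{length}. The result is
\[
\mathcal M/2-|\mathcal L|\le C\zeta(\log\Lambda)\mathcal M=Cc_2(\log\theta)\mathcal M.
\]
Choose $c_2$ so that the right side is at most $\mathcal M/4$. Then $\mathcal M\le4|\mathcal L|$, and Lemma~\ref{length} gives $\sum_\ell\E\rho_\ell^{2\gamma}\le8|\mathcal L|$.

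\emph{5) The eigenvalue.} By the triangle inequality along paths to the root,
\[
\lambda_{\min}(H_0)^{-1}\le{\rm tr}\,H_\tau^{-1}\le|E|\Big(\sum_\ell\rho_\ell\Big)^2\le|E|\Big(\sum_\ell\rho_\ell^{2\gamma}\Big)^{1/\gamma}.
\]
By Markov's inequality, this is at most $|E|(16|\mathcal L|/\delta)^{1/\gamma}$ with probability at least $1-\delta/2$. Also, $\chi\ge\delta/(4\Lambda)$ with probability at least $1-\delta/2$. Since $|E|,|\mathcal L|\le rn$ and $1/\gamma=c_2^{-1}\log\Lambda$, Lemma~\ref{edges}(2) gives the bound on $\lambda$. Lemma~\ref{time} then gives the bound on $T(\epsilon)$. \hfill$\blacksquare$

\begin{remark}
The same eigenvalue governs the sensitivity to measurement errors \cite{zhao2016aut}. Suppose that there are at least two beacons, and that each measured projection differs from $\mathbf A_{ij}$ by at most $\eta\le\lambda/(2n)$ in norm. Then $\mathbf L$ changes by at most $n\eta$ in norm, and the least-squares estimate with the beacons fixed is within $2n\eta\sqrt{dn}/\lambda$ of $p$. For fixed $d,\Delta,\Lambda,\delta$ in Theorem~\ref{main}, bearings with $O(\log(n/\epsilon))$ correct bits thus determine the positions to accuracy $\epsilon$.
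\end{remark}

\section{Examples of slow convergence}
\label{sec:lower}
\begin{theorem}\label{lower}
Let $j\in\{1,2\}$ and $d\ge j+1$. There are $\sigma_0,c>0$, depending only on $d$, and arbitrarily large graphs of maximum degree at most six, with two beacons and nominal positions in $\{1/4,1/2,3/4\}^d$, that have the following properties. Each graph is generically bearing rigid in $\R^{d+1-j}$. For every $0<\sigma\le\sigma_0$ and every configuration of distinct points whose coordinates are within $\sigma$ of the nominal ones,
\[
T(1/2)\ge e^{cn}\quad\text{if }j=1,\qquad T(1/2)\ge n^{c\log(1/\sigma)}\quad\text{if }j=2.
\]
These bounds hold for every rule that selects the edges and step sizes in $[0,1]$.
\end{theorem}

\begin{IEEEproof}
Let $\bar p$ denote nominal positions, which may coincide for different nodes. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

\emph{1) Construction.} A \emph{lever} has two terminals, a tip $v$ and a foot $o$, at any prescribed points of the grid $\{1/4,1/2,3/4\}^d$. It also has a prescribed axis $l\in\{1,\dots,d\}$. A lever of height $0$ is the edge $\{v,o\}$. A lever of height $k+1$ is built as follows.
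\begin{itemize}
\item Place new nodes $a,b$ at the other two grid points on the line through $\bar p_v$ parallel to $\mathbf e_l$. Choose distinct axes $l_1,\dots,l_j$ different from $l$.
\item Insert a lever of height $k$ with tip $a$, foot $v$ and axis $l_1$. If $j=1$, add the edge $\{b,v\}$. If $j=2$, insert instead a lever of height $k$ with tip $b$, foot $v$ and axis $l_2$.
\item Join $a$ to $b$ by a path of $d-j$ edges through new nodes at grid points. Choose it so that its nominal edge vectors form a basis of the orthogonal complement of $\mathbf e_{l_1},\dots,\mathbf e_{l_j}$.
\item Join $o$ to $a$ and to the neighbor $a'$ of $a$ on this path.
\end{itemize}
Feet have degree at most two and tips at most four, so all degrees are at most six. A lever of height $k$ has $2+dk$ nodes if $j=1$, and between $2^k$ and $d2^k$ nodes if $j=2$.

\emph{2) Rigidity.} Take a generic configuration in $\R^{d+1-j}$ and a null vector of $\mathbf L$. By induction, this vector is trivial on each inserted lever. Consider the polygon formed by $v$ and the path from $a$ to $b$. It has $d+2-j$ sides, and each is dilated by some factor. The only linear relation among generic sides is that they sum to zero, so all factors agree. Finally, $o$ is held by two nonparallel edges. The null vector is therefore trivial.

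\emph{3) A soft motion.} There are finitely many nominal bases formed by $\mathbf e_{l_1},\dots,\mathbf e_{l_j}$ and the edge vectors of the path. Choose $\eta\in(0,1/2)$ so that their inverse matrices stay bounded when each vector moves by at most $\eta$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $d$. We claim that, for small $\sigma_0$, a lever of height $k$ in $\R^d$ has a motion $x$ with
\begin{equation}\label{lever}
x_o=0,\qquad\|x_v-\mathbf e_l\|\le\eta,\qquad x^\top\mathbf Lx\le(C\sigma)^{2k}.
\end{equation}
For $k=0$, take $x_v=\mathbf e_l$.

For the induction step, let $x'$ and $x''$ be such motions of the inserted levers, with $x''=0$ if $j=1$. Define the bounded numbers $s_1,s_2$ by
\[
\mathbf e_l+s_1(\bar p_a-\bar p_v)=\mathbf e_l+s_2(\bar p_b-\bar p_v)=0.
\]
On the part joining $v$ to $a$, put $x_i=\mathbf e_l+s_1(p_i-p_v)+\omega_1x_i'$. On the part joining $v$ to $b$, put $x_i=\mathbf e_l+s_2(p_i-p_v)+\omega_2x_i''$. Then
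\[
x_b-x_a=\omega_2x_b''-\omega_1x_a'+O(\sigma),
\]
where the last term does not depend on $\omega_1$ or $\omega_2$. The actual edge vectors of the path, together with $x_a'$ (and $x_b''$ if $j=2$), form a basis with bounded inverse. We can therefore choose $\omega_1,\omega_2=O(\sigma)$, and dilations of size $O(\sigma)$ on the path edges, so that the path closes exactly.

Move $o$ by the trivial motion that agrees with $x$ at $a$ and $a'$, and subtract this motion everywhere. It has size $O(\sigma)$. Now $x_o=x_a=0$ and $x_v=\mathbf e_l+O(\sigma)$. Only the inserted levers contribute to $x^\top\mathbf Lx$, with the factors $\omega_1^2$ and $\omega_2^2$. This proves \eqref{lever}.

For a lever of height $k\ge1$, make $a$ and $o$ the beacons. Then $\lambda\le4(C\sigma)^{2k}$, and Lemma~\ref{time} gives $T(1/2)\ge\sigma^{-k/2}$ once $\sigma_0$ is small enough. The node counts in part 1 finish the proof.
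\end{IEEEproof}

\begin{remark}
Apply Theorem~\ref{lower} to uniform perturbations, for which $\Lambda=(2\sigma)^{-d}$. The case $j=2$ satisfies Assumptions~\ref{graph} and~\ref{positions}, so the exponent in Theorem~\ref{main} is optimal up to a constant factor when $\Delta\ge6$. The case $j=1$ shows that $\R^{d-1}$ cannot be replaced by $\R^d$ in Assumption~\ref{graph}.

For $d=2$ and $j=1$ the levers are Laman graphs, since they have $2n-3$ edges and are generically rigid in the plane. They converge exponentially slowly under every small planar perturbation. By Theorem~\ref{main}, the same networks converge in polynomial time, with high probability, after a uniform perturbation of any fixed small size in $\R^3$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For independent positions with densities at most $\Lambda$ in the unit cube, gossip localization takes $n^{O(\log\Lambda)}\log(1/\epsilon)$ time slots, with high probability, on every bounded-degree graph that is generically bearing rigid in one dimension fewer. The order of the exponent is optimal, and without the spare dimension the time can be exponential. The constant in our exponent is large, and we have not optimized it. The theorem does not cover graphs that are recomputed from the random positions. Two questions remain open: whether the degree bound can be removed, and whether redundant edges can take the place of the spare dimension, in particular in the plane.

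\appendices

\section{Proof of Lemmas~\ref{cells} and~\ref{poly}}\label{app:aux}
\emph{Lemma~\ref{cells}(1).} Let $\varphi(e)$ be the $\rho$-length of the tree path from the root to $e$, and let $U$ be uniform on $[0,1)$. Put a tree edge into $J$ when $\lfloor\varphi+U\rfloor$ differs at its two ends. This has the stated probability. Within a cell, $\varphi$ exceeds its value at the center by less than $1$, so $J$ is fine.

\emph{Lemma~\ref{cells}(2).} For a matrix $M$ with singular values $\sigma_i$, put $\psi(M)=\sum_i\log(1+\sigma_i)$. We use
\[
\psi(M+M')\le\psi(M)+\psi(M'),\qquad\psi(MM')\le\psi(M)+\psi(M').
\]
The first is Rotfel'd's inequality for the concave function $\log(1+x)$. The second follows from Horn's log-majorization of the singular values of a product, the convexity of $\log(1+e^x)$, and $1+xy\le(1+x)(1+y)$. Both classical results are in \cite{bhatia}. The first inequality also gives $\psi(M)\le\sum_i\log(1+\|M_i\|)$, where the $M_i$ are the rows of $M$.

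Put $Y=H^{-1/2}$, and let $\bar Y$ consist of the block rows of $Y$ at the non-root centers. Let $\mathbf S$ be the matrix of the rows in $\mathcal S$, and let $\bar{\mathbf S}$ be their matrix on the fields constant on cells. The left side of the claimed inequality is
\[
\log\det(\mathbf I+\mathbf SYY^\top\mathbf S^\top)\le2\psi(\mathbf SY).
\]
Since $J$ is fine, replacing both ends of a row by their centers changes it by a Gaussian variable of standard deviation at most $2\sqrt2<3$. Thus every row of $\mathbf SY-\bar{\mathbf S}\bar Y$ has norm at most $3$, and
\[
\psi(\mathbf SY)\le|\mathcal S|\log4+\psi(\bar{\mathbf S})+\psi(\mathbf R^{-1})+\psi(\mathbf R\bar Y).
\]
The rows of $\bar{\mathbf S}$ and $\mathbf R$ have norm at most $2$. Hence $\psi(\bar{\mathbf S})\le|\mathcal S|\log3$ and
\[
\psi(\mathbf R^{-1})=\psi(\mathbf R)-\log|\det\mathbf R|\le|\mathcal R|\log3-\log|\det\mathbf R|.
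\]
The row of $\mathbf R\bar Y$ that belongs to $y$ has norm at most $3+(\Var_H\,y)^{1/2}$. Therefore
\[
\psi(\mathbf R\bar Y)\le|\mathcal R|\log5+\tfrac12\sum_{y\in\mathcal R}\log^+\Var_H\,y.
\]
Adding these bounds proves the claim.

\emph{Lemma~\ref{poly}.} For $k=1$ we have $\max|F|/|F(x)|\le\prod_\zeta(1+|x-\zeta|^{-1})$, where $\zeta$ runs over the at most $r$ complex roots. Since $\int_0^1(1+|x-\zeta|^{-1})^{1/2}dx\le4$, H\"older's inequality gives the bound. For general $k$, fix a maximizer $x^*$ of $|F|$. Integrating one variable at a time replaces that variable by its value in $x^*$, at the cost of a factor $4$.

Finally, $F$ is nonzero at some point of $\{0,1/r,\dots,1\}^k$. If its coefficients are integers, its value there is an integer multiple of $r^{-rk}$.

\section{Proof of Lemma~\ref{edges}}\label{app:edges}
1) Take a configuration in $\R^{d-1}$ at which $\mathcal G$ is bearing rigid, and suppose that all base rows vanish on a field. Then $x_i=t_e+s_ep_i\in\R^{d-1}$ does not depend on the choice of the edge $e$ at $i$. Moreover, $x_i-x_j=s_e(p_i-p_j)$ for $e=\{i,j\}$. So $x$ is trivial, and all pairs $(s_e,t_e)$ equal their value $0$ at the root.

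The base rows therefore have full column rank at this configuration. On the fields constant on the classes, their rank is $d(N-1)$, which gives the nonzero minor. Each row involves one node, and each coordinate of $p$ occurs linearly in at most $r/2$ rows. This gives the stated properties of the minor. On these fields, the base rows at node $i$ have rank at most $(d-1)(N_i-1)$, and \eqref{count} follows.

2) Let $x\in\mathcal X$ and $\mathcal E=x^\top\mathbf Lx$. For each edge $e=\{i,j\}$, write $x_i-x_j=s_e(p_i-p_j)+u_e$ with $u_e=\mathbf A_{ij}(x_i-x_j)$. Choose $t_e$ so that
\[
x_i=t_e+s_ep_i+u_e/2,\qquad x_j=t_e+s_ep_j-u_e/2.
\]
Let $(s_0,t_0)$ be the pair at the root, and put $h_e=(s_e-s_0,t_e-t_0)$. For a link $\ell=\{e,f\}$ we have $\sum_ay_\ell^a(h)^2\le(\|u_e\|^2+\|u_f\|^2)/2$. Hence $H_0(h)\le\Delta\mathcal E$, and
\[
\max_i\|x_i-t_0-s_0p_i\|\le\eta:=C\big(\mathcal E/\min(1,\lambda_{\min}(H_0))\big)^{1/2}.
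\]
Without beacons, $x$ is orthogonal to the trivial motions, so $\|x\|^2\le n\eta^2$. With beacons, $x$ vanishes at two nodes at distance $\chi\le\sqrt d$. Then $|s_0|\le2\eta/\chi$, and $\|x_i\|\le4\sqrt d\,\eta/\chi$ for every $i$. Both cases give the claim.

\section{Proof of Lemma~\ref{prior}}\label{app:prior}
We use Rayleigh's monotonicity law, the triangle inequality for effective resistance, and network reduction \cite{LP}.

\emph{1) Construction.} Links are installed in rounds $z=0,1,\dots$. In each round, each link is \emph{asleep} with probability $q$, independently, and is otherwise \emph{awake}. Let $U_z$ be the set of links not installed before round $z$.

Call a set of awake links of $U_z$ \emph{valid} if, after it is added to the installed links with resistance $\theta^z$ each, all its members have bypass at most $\kappa\theta^z$. A union of valid sets is valid, by Rayleigh's law. In round $z$ we install the largest valid set and give its members the level $\tau_\ell=z$. Let $\nu$ be the law of $\tau$. Later rounds only decrease bypasses, so statement (1) holds once all levels are shown to be finite.

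\emph{2) Progress in one round.} Let $a_z$ be the number of asleep links in $U_z$. We show that, for large $\kappa$,
\begin{equation}\label{progress}
|U_{z+1}|\le m_z/8+C_0a_z,\qquad C_0=1+dr.
\end{equation}
Divide all resistances by $\theta^z$, and give the links of $U_z$ resistance $1$. Then $m_z$ is the sum of the square roots of the resistances.

We find a valid set by successive deletions. For each node $i$ we maintain a partition of the edges at $i$ into \emph{parts}, starting with a single part. The current network consists of the installed links and those awake links of $U_z$ whose ends lie in one part. At node $i$, call two edges close if the link between them, whether present or not, has bypass at most $\kappa/\Delta$ in the current network. Call the connected components of this relation \emph{groups}. Installed links have bypass at most $\kappa/\theta\le\kappa/\Delta$, so each lies within a group.

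Suppose that a present link at $i$ has bypass greater than $\kappa$. By the triangle inequality, its ends lie in different groups. Split one of these groups, say $A$, off its part. Deletions only refine the groups, so every part remains a union of groups. Thus the step deletes at least one link, and afterwards no link of $\mathcal L_i$ leaves $A$.

Consider the network after this step. Remove $\mathcal L_i$ and reduce the rest to an equivalent network whose vertices are the edges at $i$. Each direct conductance from $A$ to its complement is at most $\Delta/\kappa$, since it is bounded by the corresponding effective conductance. Their total is at most $\Delta^3/\kappa$. The remaining links of $\mathcal L_i$ do not cross this cut. Hence the ends of every link just deleted are now at effective resistance at least $\kappa/\Delta^3$.

The procedure stops after some number $M$ of steps. The awake links of $U_z$ that remain form a valid set, so
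\begin{equation}\label{left}
|U_{z+1}|\le a_z+rM.
\end{equation}
Let $M'$ count the steps that increase the number of components of the network, and let $N$ be the final number of components. Each part is a clique with only asleep links missing. Applying \eqref{count} to the final components, we get
\begin{equation}\label{sep}
M'\le N-1\le(1-1/d)(M+a_z).
\end{equation}

For a network $\mathcal N$, let $f(\mathcal N)$ be the product of the grounded Laplacian determinants of its components. Adding a unit link leaves $f$ unchanged if the link joins two components. Otherwise it multiplies $f$ by one plus the effective resistance between its ends. Let $\mathcal N$ be the final network, and let $\mathcal N_{\rm all}$ contain all links. Undoing the steps in reverse order shows that
\[
f(\mathcal N_{\rm all})\ge(\kappa/\Delta^3)^{M-M'}f(\mathcal N).
\]

For an opposite bound, connect $\mathcal N$ by adding bridges from $U_z$, which does not change $f$. Apply Lemma~\ref{cells} with $b=1$ to the Laplacian of this connected network and one of its spanning trees. The $\rho$-length of a link is at most the square root of its resistance, so some fine set has $|J|\le m_z$. Let $\mathcal R$ be the difference rows of the links in $J$. They have variance at most $1$, and $|\det\mathbf R|=1$. Let $\mathcal S$ be the difference rows of the missing links, of which there are at most $m_z$. We obtain
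\[
f(\mathcal N_{\rm all})\le e^{12m_z}f(\mathcal N).
\]

Take $\kappa=\Delta^3e^{96dr}$. The last two displays give $M-M'\le m_z/(8dr)$. With \eqref{sep}, this yields $M\le da_z+m_z/(8r)$. Now \eqref{progress} follows from \eqref{left}.

\emph{3) Exponential moment.} Since $\theta\ge64$,
\[
m_{z+1}\le|U_{z+1}|+\theta^{-1/2}m_z\le m_z/4+C_0a_z.
\]
Put $q=e^{-2C_0}/2$. Given the rounds before $z$, the variable $a_z$ is binomial with $|U_z|\le m_z$ trials. The conditional mean of $e^{2m_{z+1}}$ is therefore at most
\[
e^{m_z/2}(1+qe^{2C_0})^{m_z}\le e^{m_z}.
\]
Hence $\exp(m_z+\dots+m_{k-1}+2m_k)$, $k\ge z$, is a supermartingale. Letting $k\to\infty$ proves statement (3), because the rounds before $z$ determine $\tau\wedge z$. As $\Phi_0\ge\tau_\ell$, all levels are finite almost surely.

\emph{4) Delaying one link.} Making more links asleep cannot decrease any level. This follows by induction on the rounds. Indeed, take the set installed by the sleepier process in a given round, and remove the links that the other process has already installed. By Rayleigh's law, what remains is valid for the other process.

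Fix $\ell$ and condition on the sleeping variables of all other links. If $\ell$ is awake in a round but is not installed, that round has the same outcome as if $\ell$ were asleep. Let $z_0<z_1<\cdots$ be the rounds in which $\ell$ would be installed if it were awake then and asleep in all earlier rounds. There are almost surely infinitely many, since otherwise $\tau_\ell=\infty$ with positive probability.

The whole vector $\tau$ is a function $\tau(\iota)$ of the first index $\iota$ for which $\ell$ is awake in round $z_\iota$. This index has the law $(1-q)q^\iota$, and $\tau_\ell(\iota)=z_\iota$. By the monotonicity just proved, $\tau(\iota+1)\ge\tau(\iota)+\mathbf 1_\ell$. For nondecreasing $\phi\ge0$ it follows that
\[
\sum_{\iota\ge0}q^\iota\phi(\tau(\iota)+\mathbf 1_\ell)\le\sum_{\iota\ge0}q^\iota\phi(\tau(\iota+1))\le q^{-1}\sum_{\iota\ge0}q^\iota\phi(\tau(\iota)).
\]
Averaging over the other links proves statement (2).

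\section{Proof of Lemma~\ref{private}}\label{app:private}
Fix the positions outside $S$, and let $f\le\Lambda^{|S|}$ be the original density of the positions in $S$. Let $\bar D_\tau$ be the maximum of $D_\tau$ over these positions. Put $\bar Z=\E_\nu\bar D_\tau^{-\beta}$ and $A=(4^d\Lambda)^{|S|}$. Then $Z\ge\bar Z$ everywhere. Since $2\beta=1/(2r)$, Lemma~\ref{poly} gives
\[
\int(\bar D_\tau/D_\tau)^{2\beta}\le4^{d|S|},\qquad\text{and hence}\qquad\int fZ\le A\bar Z.
\]
The conditional density is proportional to $fD_\tau^{-\beta}/Z$. By Jensen's inequality, the integral of this function is at least
\[
\bar D_\tau^{-\beta}\int f/Z\ge\bar D_\tau^{-\beta}/(A\bar Z).
\]
The conditional density is therefore at most $A\Lambda^{|S|}(\bar D_\tau/D_\tau)^\beta$. Its $L^2$ norm is at most $A^2\le\Lambda^{C|S|}$.

\section{Proof of Lemma~\ref{length}}\label{app:length}
Take $c_1$ so small that $\theta^\gamma\le e$. The law \eqref{tilt} has density at most $(D_0/\det B)^\beta$ with respect to $\nu$, and this bound has finite mean by Lemma~\ref{poly}. Also $\E_\nu e^{\tau_\ell}\le\E_\nu e^{\Phi_0}<\infty$. Thus $\E\theta^{\gamma\tau_\ell}<\infty$. Let $\widetilde\Prob$ and $\widetilde\E$ refer to the joint law reweighted by $\theta^{\gamma\tau_\ell}$ and normalized.

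\emph{1) Removing one node from the last coordinate.} Let $\ell=\{e,f\}\in\mathcal L_i$. Obtain $H^-$ from \eqref{Htau} by deleting the rows $y_{\ell'}^d$ with $\ell'\in\mathcal L_i$, and let $K^-$ be its $t^d$ block. Bypasses are finite, so $K^->0$. Since $B>0$, also $H^->0$.

Let $\Sigma$ be the covariance matrix of $(\theta^{-\tau_{\ell'}/2}y_{\ell'}^d)_{\ell'\in\mathcal L_i}$ under $H^-$. Let $\Gamma$ be the covariance matrix, under $K^-$, of the differences of $t^d$ across the same links with the same scaling. The diagonal entries of $\Gamma$ are the scaled bypasses, so $\det(\mathbf I+\Gamma)\le(1+\kappa)^r$ by Lemma~\ref{prior}(1).

For an integer $j\ge0$, let $\tau^{(j)}$ be obtained from $\tau$ by adding $j$ on all links of $\mathcal L_i$. The matrix determinant lemma gives
\[
D_{\tau^{(j)}}=\frac{\det H^-}{\det K^-}\cdot\frac{\det(\mathbf I+\theta^{-j}\Sigma)}{\det(\mathbf I+\theta^{-j}\Gamma)}.
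\]
On the event $\|\Sigma\|\ge\theta^j$ it follows that
\[
\frac{D_\tau}{D_{\tau^{(j)}}}\ge(1+\kappa)^{-r}\,\frac{1+\|\Sigma\|}{1+\theta^{-j}\|\Sigma\|}\ge c\,\theta^j.
\]

For fixed $p$, the function $D_\tau^{-\beta}\theta^{\gamma\tau_\ell}$ is nondecreasing in $\tau$, and so are its translates. Applying Lemma~\ref{prior}(2) at most $rj$ times, we obtain
\[
\widetilde\E\big(D_\tau/D_{\tau^{(j)}}\big)^\beta\le q^{-rj}\le\theta^{\beta j/2}.
\]
By Markov's inequality, $\widetilde\Prob(\|\Sigma\|\ge\theta^j)\le C\theta^{-\beta j/2}$. Hence
\begin{equation}\label{cavity}
\widetilde\E(1+\|\Sigma\|)^{\beta/4}\le C.
\end{equation}

\emph{2) Using the spare coordinate.} The form $H^-$ does not involve $p_i^d$. Therefore $\Var_{H^-}y_\ell^d$ is a nonnegative quadratic polynomial in $p_i^d$, with leading coefficient $\Var_{H^-}(s_e-s_f)$. Let $p^*$ be its minimizer on $[0,1]$. This is a function of $\tau$ and of the coordinates other than $p_i^d$. Since $H_\tau\ge H^-$,
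\[
(p_i^d-p^*)^2\,\Var_{H_\tau}(s_e-s_f)\le\Var_{H^-}y_\ell^d\le\theta^{\tau_\ell}\|\Sigma\|.
\]
Furthermore, $t_e^a-t_f^a=y_\ell^a-p_i^a(s_e-s_f)$ and $\Var_{H_\tau}y_\ell^a\le\theta^{\tau_\ell}$ for every $a$. Thus
\begin{equation}\label{Xbound}
X_\ell\le C(1+\|\Sigma\|)\,|p_i^d-p^*|^{-2}.
\end{equation}

The reweighting depends only on $\tau$, so Lemma~\ref{private} also holds under $\widetilde\Prob$. Taking $S=\{i\}$ and using the Cauchy--Schwarz inequality, we get $\widetilde\E|p_i^d-p^*|^{-1/4}\le\Lambda^C$. Together with \eqref{cavity}, \eqref{Xbound} and another use of the Cauchy--Schwarz inequality, this gives $\widetilde\E X_\ell^{\beta/8}\le\Lambda^C$. For small $c_1$ we have $4\gamma\le\beta/8$, and Jensen's inequality yields
\[
\widetilde\E X_\ell^{4\gamma}\le\Lambda^{32C\gamma/\beta}\le e^{32Cc_1/\beta}\le2.
\]
This is the assertion of the lemma.

\end{document}
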